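# Second-Order Cones Can Make Exact Reformulations of Mixed-Integer Quadratically Constrained Programs Exponentially Smaller

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded mixed-integer quadratically constrained quadratic program has a compact convex quadratic reformulation if it is convex in its continuous variables. Galli and Letchford asked whether second-order cone constraints can give better reformulations. We show that, when optimal costs must be preserved exactly for every setting of the integer variables, the saving can be exponential. Our example has $k$ binary variables, one continuous variable and one quadratic constraint. It has a conic reformulation of size $O(k)$, but its smallest exact convex quadratic reformulation has size $2^{\Theta(k)}$. This holds even if real coefficients, additional integer variables and convex polynomials of any fixed degree are permitted. The proof rests on a characterisation of the numbers that can be the minimum of a convex polynomial program over a given real field.

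**Keywords:** mixed-integer nonlinear programming, convex reformulation, second-order cone programming, lower bounds

## 1 Introduction

A standard way to solve a non-convex quadratic problem with integer variables is to replace it with an equivalent convex one. The *Quadratic Convex Reformulation* (QCR) method of Billionnet *et al.* [6, 7] does this for linearly constrained problems, and Galli & Letchford [11] carried it over to *mixed-integer quadratically constrained quadratic programming* (MIQCQP). They found that the main obstacle is non-convexity in the continuous variables. They closed by asking whether *second-order cone* (SOC) constraints would yield better reformulations than convex quadratic ones.

Since SOC constraints describe more sets, the interesting case is that in which reformulations of both kinds exist. Consider the constraints

$$\sum_{i=1}^k 2^{i-1}x_i\le y^2,\qquad x\in\{0,1\}^k,\quad y\ge 0. \tag{1}$$

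Adding multiples of $x_i^2-x_i$, just as in the QCR method, turns the first of them into an SOC constraint. A linear description can be obtained too, by listing all $2^k$ square roots. The purpose of this paper is to show that, without the cone, exponential size cannot be avoided. This may be unexpected, because the reverse inequality involves the same square roots and is convex as it stands.

Our results are the following.

- A real number is the minimum of a convex polynomial program with coefficients in a field $K\subseteq\mathbb R$ if and only if it is algebraic over $K$ and has no smaller real conjugate (Theorem 1).
- If a convex quadratic reformulation of (1) reproduces the least value of $y$ for every $x$, using $n\ge1$ continuous variables and $s$ distinct irrational coefficients, then $ns=\Omega(2^k/k)$. Integer variables, constraints and rational coefficients are not counted. The bound is tight up to a constant factor (Theorem 2, Corollary 2 and Proposition 2).
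- For an instance with three continuous variables and an SOC reformulation of size $O(k)$, reproducing the whole feasible set with convex polynomials of any degree takes size $\Omega(2^k/k^2)$. Size $O(2^k)$ suffices (Theorem 3).

These bounds concern exact reformulation. They do not apply if a small error is tolerated (see Subsection 5.2).

The paper is organised as follows. Section 2 covers earlier work and the tools that we borrow. Section 3 gives the definitions and the conic reformulations. Section 4 deals with optimal values of convex programs. The lower bounds are proved in Sections 5 and 6, and Section 7 contains some closing comments.

## 2 Literature Review

We discuss convex reformulation in Subsection 2.1, known limits on formulations in Subsection 2.2, and some algebraic results in Subsection 2.3.

### 2.1 Convex reformulation

The QCR method [7] uses semidefinite programming to choose a convex objective function that agrees with the original one at all feasible points. It was extended to general integer variables in [6]; see Hu & Xu [14] for a recent development.

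For MIQCQP, Galli & Letchford [11] examine the principal submatrix that each quadratic function induces on the continuous variables. Their Proposition 10 gives a convex reformulation of a bounded instance, in polynomial time, when this submatrix is:

- (H1) positive semidefinite for each inequality;
- (H2) zero for each equation;
- (H3) positive semidefinite for the objective.

Their Proposition 9 says that a convex reformulation may fail to exist otherwise. It is illustrated by a circular arc. Nothing is said about the size needed when one of the conditions fails but a reformulation does exist.

Constraints of type (1), and their conic form, are familiar from mean-risk optimisation (e.g., Atamtürk & Narayanan [1]).

### 2.2 Limits on formulations

Lubin *et al.* [16] study which sets have mixed-integer convex formulations. Their 'midpoint' obstruction applies to all convex constraints alike, so it cannot distinguish cones from quadratics. Del Pia & Poskin [8] characterise the projections of the regions arising in mixed binary convex quadratic optimisation. Both papers are mainly concerned with existence.

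As for size, Hildebrand *et al.* [13] give lower bounds for mixed-integer linear formulations in which the number of integer variables is limited. Fiorini *et al.* [10] bound the size of linear formulations of generic polygons by a transcendence degree argument. In the other direction, Ben-Tal & Nemirovski [3] show that SOC constraints have small linear approximations.

We are not aware of an earlier super-polynomial gap between conic and convex quadratic formulations, on sets that have both, when integer variables may be added freely.

### 2.3 Some algebraic tools

Irrationality of optimal solutions is studied in [5], and their algebraic degree in [18]. Scheiderer [20] used Galois conjugation to rule out rational sum-of-squares certificates. The use of algebraic numbers of high degree to prove lower bounds comes from algebraic complexity theory; see Heintz & Sieveking [12] and Shoup & Smolensky [21].

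We need Tarski's transfer principle [2] and the following three facts. A *description of degree* $\Delta$, where $\Delta\ge2$, means a finite Boolean combination of polynomial inequalities with rational coefficients and degree at most $\Delta$. The letter $C$ denotes an absolute constant.

**Fact 1** ([2], Theorem 14.16) *If $S\subseteq\mathbb R^s\times\mathbb R^n$ has a description of degree $\Delta$, then $\{\theta:\exists w\ (\theta,w)\in S\}$ and $\{\theta:\forall w\ (\theta,w)\in S\}$ have descriptions of degree $\Delta^{Cn}$.*

**Fact 2** ([2], Theorem 13.22) *A non-empty subset of $\mathbb R^s$ with a description of degree $\Delta$ contains a point $\theta$ with $[\mathbb Q(\theta_1,\dots,\theta_s):\mathbb Q]\le\Delta^{Cs}$.*

**Fact 3** (Besicovitch [4]) *If $p_1,\dots,p_r$ are distinct primes, the $2^r$ products $\prod_{i\in I}\sqrt{p_i}$, for $I\subseteq\{1,\dots,r\}$, are linearly independent over $\mathbb Q$.*

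It is important that the bounds in Facts 1 and 2 do not depend on the number of inequalities. These two facts were combined in a similar way by Khachiyan & Porkolab [15].

## 3 Reformulation with Second-Order Cones

### 3.1 Definitions

Take an MIQCQP instance with integer variables $x$ and continuous variables $y$. Let $v(x)$ be its optimal cost when $x$ is fixed, with $v(x)=+\infty$ in the case of infeasibility. In all of our instances, finite values are attained.

A *reformulation* is a mixed-integer program with finitely many constraints, whose integer variables include $x$. We denote its continuous variables by $w\in\mathbb R^n$, and assume $n\ge1$ (a dummy variable can always be added). We call the reformulation:

- *exact* if, for each fixed $x$, its optimal cost is $v(x)$ and is attained when finite;
- *faithful* if $w$ includes $y$, its feasible set projects onto the original one, and the projection preserves cost.

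Faithful reformulations are exact. Those in [11] are faithful, provided that the equations defining binary expansions are kept.

A *convex polynomial reformulation of degree* $d\ge1$ has an objective $q_0$ and constraints $q_j\le0$. Each $q_j$ is a real polynomial of degree at most $d$, and is convex on $\mathbb R^n$ whenever the integer variables are fixed. The case $d=2$ includes every convex MIQCQP, and indeed every instance satisfying (H1)–(H3).

We write $s$ for the number of distinct irrational numbers among the coefficients. The *size* of a reformulation is the number of variables plus the number of non-zero coefficients, so it is at least $n+s$.

### 3.2 Conic reformulations

We begin with three small instances.

**Example 1:** Let $z(x)=\sum_{i=1}^k2^{i-1}x_i$. With $x\in\{0,1\}^k$ and $0\le y\le2^k$, consider:

$$\min\{\,y:\ z(x)-y^2\le0\,\}, \tag{2}$$

$$\min\{\,y:\ z(x)-y^2=0\,\}, \tag{3}$$

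$$\min\{\,y-y^2:\ y^2-z(x)\le0\,\}. \tag{4}$$

They violate (H1), (H2) and (H3), respectively, and each satisfies the other two conditions. For (2) and (3) we have $v(x)=\sqrt{z(x)}$. For (4) we have $v(x)=\sqrt{z(x)}-z(x)$.

When $x$ is binary and $y\ge0$, the constraint in (2) is equivalent to the SOC constraint

$$\Big(\sum_{i=1}^k2^{i-1}x_i^2\Big)^{1/2}\le y. \tag{5}$$

This gives a faithful reformulation of (2), and appending $y^2\le z(x)$ gives one of (3). Minimising $y-z(x)$ subject to (5) is an exact reformulation of (4). All three have size $O(k)$ and no additional variables. □

The same device extends Proposition 10 of [11] to a wider class.

**Proposition 1** *Let an MIQCQP instance have rational data and explicit bounds on all variables, with equations written as pairs of inequalities. Suppose that (H3) holds, and that each inequality either is convex in the continuous variables or involves only one of them. Then one can compute in polynomial time a faithful reformulation with a convex quadratic objective and with convex quadratic and SOC constraints.*

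**Proof.** By binary expansion, we may assume that $x$ is binary. The product of a binary variable and a bounded variable can be replaced with a new variable and four linear inequalities [17]. This makes the objective, and the inequalities of the first kind, convex in all variables.

After scaling, each remaining inequality has the form $-ay^2+b(x)y+c(x)\le0$, where $y$ is a single variable, $a>0$, $b$ is affine, $c$ is quadratic, and all coefficients are integers. It is equivalent to $\ell^2\ge g(x)$, where $\ell=2ay-b(x)$ and $g(x)=b(x)^2+4ac(x)$.

Choose $L$, of polynomial magnitude, such that $|\ell|$ and $|g|$ are less than $2^L$ within the variable bounds. Introduce binary variables $u_1,\dots,u_L,\delta$ and a continuous variable $t$, and impose

$$g(x)\le\sum_{i=1}^L2^{i-1}u_i,\qquad\Big(\sum_{i=1}^L2^{i-1}u_i^2\Big)^{1/2}\le t,$$

$$t\le\ell+2^{L+1}\delta,\qquad t\le-\ell+2^{L+1}(1-\delta).$$

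These constraints imply $\ell^2\ge t^2\ge g(x)$. Conversely, if $\ell^2\ge g(x)$, they are satisfied by letting $u$ encode $\max\{g(x),0\}$, setting $t=|\ell|$, and choosing $\delta$ according to the sign of $\ell$. Finally, the products in $g(x)$ are linearised as above. □

Every instance in this class also has a faithful convex quadratic reformulation with real coefficients, because each cone can be replaced with a list of $2^L$ square roots. Only the size is in question.

## 4 Optimal Values of Convex Programs

Let $K$ be a subfield of $\mathbb R$. We say that $v\in\mathbb R$ is *leftmost over* $K$ if it is algebraic over $K$ and is the smallest real root of its minimal polynomial over $K$. For example, $-\sqrt2$ is leftmost over $\mathbb Q$, whereas $\sqrt2$ is not.

**Theorem 1** *For $v\in\mathbb R$, the following are equivalent:*

*(i) $v$ is leftmost over $K$;*

*(ii) $v$ is the attained minimum of a program $\min\{q_0(w):\ q_j(w)\le0\ (j=1,\dots,m)\}$, where $q_0,\dots,q_m$ are polynomials with coefficients in $K$ that are convex on $\mathbb R^n$;*

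*(iii) statement (ii) holds with $q_0$ linear and $q_1,\dots,q_m$ of degree at most two.*

**Proof.** Clearly (iii) implies (ii).

*(ii) implies (i).* We first discard the inessential constraints. Let $F$ be the set of optimal solutions, and let $J$ index the constraints whose functions vanish on all of $F$. By averaging, we find $w^*\in F$ that satisfies all other constraints strictly.

Take any $w$ with $q_j(w)\le0$ for all $j\in J$. For small $\epsilon>0$, the point $w_\epsilon=(1-\epsilon)w^*+\epsilon w$ is feasible, so $v\le q_0(w_\epsilon)\le(1-\epsilon)v+\epsilon q_0(w)$. Hence

$$q_j(w)\le0\ \ (j\in J)\quad\Longrightarrow\quad q_0(w)\ge v. \tag{6}$$

If moreover $q_0(w)=v$, then $w_\epsilon\in F$. In that case $0=q_j(w_\epsilon)\le\epsilon q_j(w)$, and so $q_j(w)=0$, for each $j\in J$. Therefore the non-empty convex set $A=\{w:\ q_0(w)\le v,\ q_j(w)\le0\ (j\in J)\}$ is precisely the set of real solutions of

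$$q_0(w)=v,\qquad q_j(w)=0\quad(j\in J). \tag{7}$$

A polynomial that vanishes on a segment vanishes on the whole line, so $A$ is an affine subspace. Choose $\dim A$ coordinates that parametrise $A$, and append to (7) equations setting them to zero. The enlarged system has exactly one real solution, say $\bar w$.

Let $R$ be the real closed field of real numbers that are algebraic over $K$. By the transfer principle, the program has an optimal solution in $R^n$, and hence $v\in R$. By the same principle, the enlarged system has a solution in $R^n$, and hence $\bar w\in R^n$. Put $E=K(v)$ and $E'=E(\bar w_1,\dots,\bar w_n)$.

There are $[E':E]$ embeddings of $E'$ into $\mathbb C$ that fix $E$, and the non-real ones come in conjugate pairs. A real one maps $\bar w$ to a real solution of the enlarged system, so it must be the inclusion. Thus $[E':E]$ is odd.

Now let $v'$ be any real root of the minimal polynomial of $v$ over $K$. There is an embedding $E\to\mathbb R$ that fixes $K$ and sends $v$ to $v'$. It has $[E':E]$ extensions to embeddings $E'\to\mathbb C$, and again the non-real ones come in pairs. Since their number is odd, some extension $\sigma$ is real. The point $w'=\sigma(\bar w)\in\mathbb R^n$ satisfies $q_j(w')=0$ for $j\in J$, and $q_0(w')=v'$. By (6), $v'\ge v$.

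*(i) implies (iii).* Let $f$ be the minimal polynomial of $v$ over $K$, and let $D$ be its degree. The case $D=1$ is trivial, so assume $D\ge2$. Evaluation at the roots identifies $\mathbb R[X]/(f)$ with a product of copies of $\mathbb R$, one per real root, and copies of $\mathbb C$, one per pair of non-real roots. We select the following elements, each supported on a single factor:

- for each real root $v'\ne v$, the element $\sqrt{v'-v}$, which is real and non-zero by (i);
- for each pair $\zeta,\bar\zeta$ of non-real roots, the elements $\sqrt{\zeta-v}$, $1$ and $\sqrt{-1}$.

Represent them by real polynomials $g_1,\dots,g_N$ of degree less than $D$. Then $\sum_ig_i^2\equiv X-v \pmod f$, and the $g_i$ span the space of polynomials of degree less than $D$ that vanish at $v$.

Let $\ell_i(w)$ be the affine function obtained from $g_i$ by writing $w_e$ in place of $X^e$, for $e=1,\dots,D-1$. The $\ell_i$ span the affine functions that vanish at $w^*=(v,v^2,\dots,v^{D-1})$. Consequently,

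$$q(w)=\sum_{i=1}^N\ell_i(w)^2-w_1+v$$

has a positive definite Hessian.

Let $W$ be the space of real polynomials $h$ of degree at most two such that $f$ divides $h(X,X^2,\dots,X^{D-1})$. We have $q\in W$. Since $W$ is defined by linear equations over $K$, its members with coefficients in $K$ are dense in it. We can therefore write $q$ as a convex combination of such members $q_1,\dots,q_m$, all close enough to $q$ to be convex.

Every member of $W$ vanishes at $w^*$, so $w^*$ satisfies the constraints $q_j\le0$. Any $w$ that satisfies them has $q(w)\le0$, and hence $w_1\ge v$. The minimum of $w_1$ is therefore $v$. □

The first step of the proof is where cones behave differently. The inequality $y\ge0$ is inactive at the optimum of $\min\{y:\ y^2\ge2,\ y\ge0\}$, but it cannot be discarded.

Theorem 1 settles the existence question for exact reformulations over any real field.

**Corollary 1** *A bounded MIQCQP instance has an exact convex polynomial reformulation with coefficients in $K$ if and only if every finite value $v(x)$ is leftmost over $K$. When it has one, degree two suffices.*

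**Proof.** For necessity, fix all integer variables of the reformulation at values for which $v(x)$ is attained, and apply Theorem 1.

For sufficiency, let $\xi$ run over the finitely many feasible values of $x$. For each $\xi$, impose the constraints of a program as in (iii) with minimum $v(\xi)$, using separate variables, and call its objective $q_0^\xi$. Add binary variables $\delta_\xi$ with $\sum_\xi\delta_\xi=1$ and $x=\sum_\xi\xi\delta_\xi$. Then minimise a new variable $t$ subject to $t\ge q_0^\xi-M(1-\delta_\xi)$ for all $\xi$, where $M$ is a large integer. □

In particular, for $k\ge2$, none of (2)–(4) has an exact convex polynomial reformulation with rational coefficients, whatever its size.

## 5 Exact Reformulations with Real Coefficients

A restriction to rational coefficients would be unfair, since the optimal multipliers in the QCR method can themselves be irrational. We now allow arbitrary real coefficients.

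### 5.1 The lower bound

By Corollary 1, the coefficients of a reformulation of (2) must generate a field containing many square roots. This alone gives no bound, because a single number can generate such a field. The remedy is to show that the coefficients of a small reformulation can be *changed* so that they generate a field of small degree.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Suppose that the values $v(x)$ of an instance include $a_i+\sqrt{p_i}$ for $i=1,\dots,r$, where $r\ge1$, the $a_i$ are rational and the $p_i$ are distinct primes. Then every exact convex polynomial reformulation of degree $d$, with $n$ continuous variables and $s$ distinct irrational coefficients, satisfies*

$$n\,s\,\log(d+1)\ \ge\ c\,r.$$

**Proof.** Let $\theta^*\in\mathbb R^s$ list the irrational coefficients, and replace them with indeterminates $\theta$. For each $i$, fix all integer variables at values for which the optimal cost $a_i+\sqrt{p_i}$ is attained. What remains is a program $P_i(\theta)$ in the variables $w$. Its objective $q_{i0}$ and its constraint functions $q_{ij}$ are polynomials in $(\theta,w)$, with rational coefficients and degree at most $d+1$.

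The program $P_i(\theta^*)$ is convex and has minimum $a_i+\sqrt{p_i}$. In particular, $s\ge1$ by Theorem 1.

Let $\Theta$ be the set of all $\theta\in\mathbb R^s$ that satisfy the following conditions for every $i$:

(a) for all $w,w'$, and all $j$ including $0$, we have $2q_{ij}(\theta,(w+w')/2)\le q_{ij}(\theta,w)+q_{ij}(\theta,w')$;

(b) every feasible solution $w$ of $P_i(\theta)$ has $q_{i0}(\theta,w)\ge a_i$ and $(q_{i0}(\theta,w)-a_i)^2\ge p_i$;

(c) some feasible solution $w$ of $P_i(\theta)$ has $(q_{i0}(\theta,w)-a_i)^2\le p_i$.

Together, they say that $P_i(\theta)$ is a convex polynomial program with attained minimum $a_i+\sqrt{p_i}$. Thus $\theta^*\in\Theta$.

Each of these $3r$ conditions applies one block of at most $2n$ quantifiers to a description of degree $2d+2$. We apply Fact 1 to each condition separately, and then take the conjunction. This gives a description of $\Theta$ of degree $(2d+2)^{2Cn}$, which does not depend on $r$. By Fact 2, there is a point $\theta\in\Theta$ whose coordinates generate a field $K\subset\mathbb R$ with

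$$[K:\mathbb Q]\le(2d+2)^{2C^2ns}.$$

The program $P_i(\theta)$ has coefficients in $K$. By Theorem 1, $a_i+\sqrt{p_i}$ is leftmost over $K$. If $\sqrt{p_i}$ did not belong to $K$, the minimal polynomial of this number would be $(X-a_i)^2-p_i$, which has the smaller root $a_i-\sqrt{p_i}$.

So $K$ contains all of the $\sqrt{p_i}$, and Fact 3 gives $[K:\mathbb Q]\ge2^r$. The result follows on taking logarithms, since $2d+2\le(d+1)^2$. □

**Corollary 2** *For fixed $d$, every exact convex polynomial reformulation of degree $d$ of (2), (3) or (4) has $ns=\Omega(2^k/k)$, and hence size $\Omega(2^{k/2}/\sqrt k)$.*

**Proof.** The function $z(x)$ takes every prime value below $2^k$, and there are $\Theta(2^k/k)$ such primes. The size is at least $n+s\ge2\sqrt{ns}$. □

Thus none of (H1)–(H3) can be dropped from the polynomial-time result in [11]. This is so even if there is only one continuous variable and only exactness is required. The corollary is unaffected by adding a rational linear function of $x$ to the objective, so it covers mean-risk objectives as well.

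**Example 2:** For an integer $M\ge2$, consider

$$\min\big\{\,y:\ (x_1^2+x_2^2)^{1/2}\le y\le M,\ \ x\in\mathbb Z^2\,\big\}.$$

Every prime congruent to $1$ modulo $4$ is a sum of two squares, and there are $\Theta(M^2/\log M)$ such primes up to $M^2$. So any exact convex quadratic reformulation of this three-variable conic problem has size $\Omega(M/\sqrt{\log M})$. If the bound $M$ is removed, no exact convex polynomial reformulation exists. □

### 5.2 Some remarks on tightness

The bound on $ns$ in Corollary 2 has the right order.

**Proposition 2** *Instance (2) has a faithful linear reformulation of size $O(2^k)$, with $n=2$ and $s=O(2^k/k)$.*

**Proof.** Put $U=2^k$. Let $B$ consist of the primes below $U$ and the positive integers up to $U^{2/3}$, so that $|B|=O(2^k/k)$.

Following Erdős [9], we write each integer $1\le j<U$ as $a_jb_j$ with $a_j,b_j\in B$. If $j\le U^{2/3}$, take $a_j=j$. Otherwise, if $j$ has a prime factor above $U^{1/3}$, take that factor as $a_j$. Failing this, multiply prime factors of $j$ together until the product first exceeds $U^{1/3}$, and take that product.

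Introduce binary variables $\delta_0,\dots,\delta_{U-1}$ and a continuous variable $t$. Keep the bounds on $y$, and replace the quadratic constraint with

$$\sum_{j\ge0}\delta_j=1,\qquad z(x)=\sum_{j\ge1}j\,\delta_j,\qquad t=\sum_{j\ge1}\sqrt{b_j}\,\delta_j,$$

$$y\ge\sqrt{a_j}\,t-U(1-\delta_j)\qquad(j=1,\dots,U-1).$$

The $j$th inequality reads $y\ge\sqrt j$ when $\delta_j=1$. When $\delta_j=0$, it is implied by $y\ge0$. At most $2|B|$ distinct irrational numbers appear. □

Exactness cannot be dispensed with. In (2), replace the quadratic constraint with $u^2\ge4^bz(x)$ and $y\ge2^{-b}u$, where $u$ is a new integer variable between $0$ and $2^{b+k}$. Each $v(x)$ changes by less than $2^{-b}$. The continuous variable now appears only linearly, so Proposition 8 of [11] gives a convex reformulation of size polynomial in $k$ and $b$.

## 6 Faithful Reformulations

For the total size, Corollary 2 and Proposition 2 leave a gap of a factor of two in the exponent. For faithful reformulations, the gap can be closed by moving to a slightly larger instance:

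$$\min\big\{-y_3:\ y_2=z(x)\,y_1,\ \ y_3^2\le y_1y_2,\ \ y_1\le1,\ \ y\in\mathbb R^3_+,\ \ x\in\{0,1\}^k\big\}. \tag{8}$$

Linearising the products $x_iy_1$ gives a faithful reformulation of size $O(k)$, with one rotated SOC constraint. For fixed $x$, the feasible pairs $(y_1,y_3)$ are those with $0\le y_1\le1$ and $0\le y_3\le\sqrt{z(x)}\,y_1$. The square roots now occur as slopes, which allows us to use the dimension count of Shoup & Smolensky [21].

**Theorem 3** *Every faithful convex polynomial reformulation of (8), of any degree, has size $\Omega(2^k/k^2)$. There is a faithful linear reformulation of size $O(2^k)$.*

**Proof.** Let $\theta\in\mathbb R^s$ list the irrational coefficients, and number the continuous variables so that $w_i=y_i$ for $i\le3$. Fix a prime $p<2^k$ and the vector $x$ with $z(x)=p$.

The edge on which $y_3=\sqrt p\,y_1$ is uncountable, whereas the integer variables have only countably many settings. So, for one setting, the feasible set $S=\{w:\ q_j(w)\le0\ \text{for all }j\}$ contains points $w'$ and $w''$ lying over distinct points of this edge.

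Let $F=\{w\in S:\ w_3=\sqrt p\,w_1\}$, and let $J$ index the constraints whose functions vanish on $F$. As before, some $w^*\in F$ satisfies all other constraints strictly. Define

$$V=\{h\in\mathbb R^n:\ h\cdot\nabla q_j\text{ is the zero polynomial for all }j\in J\}.$$

If $h\in V$, then $w^*\pm\epsilon h\in S$ for small $\epsilon$. Since $w_3\le\sqrt p\,w_1$ on $S$, this forces $h_3=\sqrt p\,h_1$.

On the other hand, each $q_j$ with $j\in J$ vanishes on the line through $w'$ and $w''$. A finite convex function that is constant on a line is constant on every parallel line ([19], Section 8). Hence $w''-w'\in V$, and its first coordinate is non-zero.

Now, $V$ is the kernel of a matrix with $n$ columns, whose entries are affine functions of $\theta$ with rational coefficients. By Cramer's rule, $V$ has a basis whose non-zero entries are minors of this matrix, up to sign. Some basis vector has $h_1\ne0$. It follows that

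$$\sqrt p=f_p(\theta)/g_p(\theta),\qquad g_p(\theta)\ne0,$$

where $f_p$ and $g_p$ are rational polynomials of degree at most $n$.

Let $r$ be the number of primes below $2^k$. As $I$ ranges over the sets of such primes, the $2^r$ numbers

$$\prod_{p\in I}f_p(\theta)\prod_{p\notin I}g_p(\theta)=\Big(\prod_pg_p(\theta)\Big)\prod_{p\in I}\sqrt p$$

are linearly independent over $\mathbb Q$, by Fact 3. They all lie in the rational span of the monomials in $\theta$ of degree at most $rn$. Therefore $2^r\le(rn+1)^s$. Either $n\ge2^k$, or else $rn+1\le4^k$ and $s\ge r/(2k)$. In both cases, the size is $\Omega(2^k/k^2)$.

For the upper bound, take binary variables $\delta_j$ with $\sum_j\delta_j=1$ and $z(x)=\sum_jj\delta_j$, and continuous variables $0\le t_j\le\delta_j$. Then impose $y_1=\sum_jt_j$, $y_2=\sum_jjt_j$ and $0\le y_3\le\sum_j\sqrt j\,t_j$. □

## 7 Conclusion

When exact reformulations are compared by size, the question of Galli and Letchford has a positive answer. With SOC constraints, their polynomial-time result for bounded instances extends to non-convex constraints that each involve one continuous variable. With convex quadratic constraints, a single such constraint can force exponential size. Additional integer variables, real coefficients and convex polynomials of a fixed higher degree do not remove the difficulty.

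Our results do not compare the strength of continuous relaxations, which is another reading of their question. They also leave open the exact order of the smallest exact convex quadratic reformulation of (2), which lies between $2^{k/2}/\sqrt k$ and $2^k$.

## References

[1] A. Atamtürk & V. Narayanan (2008) Polymatroids and mean-risk minimization in discrete optimization. *Oper. Res. Lett.*, 36, 618–622.

[2] S. Basu, R. Pollack & M.-F. Roy (2006) *Algorithms in Real Algebraic Geometry*, 2nd edn. Berlin: Springer.

[3] A. Ben-Tal & A. Nemirovski (2001) On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26, 193–205.

[4] A.S. Besicovitch (1940) On the linear independence of fractional powers of integers. *J. London Math. Soc.*, 15, 3–6.

[5] D. Bienstock, A. Del Pia & R. Hildebrand (2023) Complexity, exactness, and rationality in polynomial optimization. *Math. Program.*, 197, 661–692.

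[6] A. Billionnet, S. Elloumi & A. Lambert (2012) Extending the QCR method to general mixed-integer programs. *Math. Program.*, 131, 381–401.

[7] A. Billionnet, S. Elloumi & M.-C. Plateau (2009) Improving the performance of standard solvers for quadratic 0-1 programs by a tight convex reformulation: the QCR method. *Discr. Appl. Math.*, 157, 1185–1197.

[8] A. Del Pia & J. Poskin (2019) Characterizations of mixed binary convex quadratic representable sets. *Math. Program.*, 177, 371–394.

[9] P. Erdős (1938) On sequences of integers no one of which divides the product of two others and on some related problems. *Mitt. Forsch.-Inst. Math. Mech. Univ. Tomsk*, 2, 74–82.

[10] S. Fiorini, T. Rothvoß & H.R. Tiwary (2012) Extended formulations for polygons. *Discr. Comput. Geom.*, 48, 658–668.

[11] L. Galli & A.N. Letchford (2011) Reformulating mixed-integer quadratically constrained quadratic programs. Manuscript, January 2011.

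[12] J. Heintz & M. Sieveking (1980) Lower bounds for polynomials with algebraic coefficients. *Theor. Comput. Sci.*, 11, 321–330.

[13] R. Hildebrand, R. Weismantel & R. Zenklusen (2017) Extension complexity lower bounds for mixed-integer extended formulations. In *Proc. SODA 2017*. arXiv:1611.00707.

[14] H. Hu & M. Xu (2026) Exact convex reformulations of binary quadratic programs from facially reduced semidefinite relaxations. arXiv:2610.11154.

[15] L. Khachiyan & L. Porkolab (2000) Integer optimization on convex semialgebraic sets. *Discr. Comput. Geom.*, 23, 207–224.

[16] M. Lubin, J.P. Vielma & I. Zadik (2022) Mixed-integer convex representability. *Math. Oper. Res.*, 47, 720–749.

[17] G.P. McCormick (1976) Computability of global solutions to factorable nonconvex programs: Part I. *Math. Program.*, 10, 147–175.

[18] J. Nie & K. Ranestad (2009) Algebraic degree of polynomial optimization. *SIAM J. Optim.*, 20, 485–502.

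[19] R.T. Rockafellar (1970) *Convex Analysis*. Princeton: Princeton University Press.

[20] C. Scheiderer (2016) Sums of squares of polynomials with rational coefficients. *J. Eur. Math. Soc.*, 18, 1495–1513.

[21] V. Shoup & R. Smolensky (1996) Lower bounds for polynomial evaluation and interpolation problems. *Comput. Complexity*, 6, 301–311.
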